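# The Exact Amount of Inertia Needed by Stationary Algorithms for Nonmonotone Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many inertial terms a constant-coefficient iteration with one evaluation per step needs in order to solve $H(x)=0$, $x\in C$. The mapping $H$ is bi-Lipschitz on $\mathbb R^n$ and has its zero in the convex set $C$, but it need not be monotone. Convergence is required in all dimensions and from all starting points. For every class defined by a compact set of nonzero secant quotients, the answer is the length of the shortest chain of disks that joins $0$ to $\infty$ and avoids that set. In particular, for condition number $\kappa$ and secant angles at most $\pi/2+\eta$, $0<\eta<\pi/2$, a number $M$ of inertial terms suffices if and only if
$$M\ge1\quad\text{and}\quad \kappa\sin^2\eta<\cot^{2M-2}(\eta/2).$$
Adaptive coefficients, such as spectral parameters, cannot improve this threshold if they follow a time-independent, continuous, scale-invariant rule based on inner products. For fixed $\eta$ we also give an algorithm with $O(\log\kappa)$ inertial terms. In its dimension-free evaluation bound, the exponent of $\kappa$ can be made arbitrarily close to optimal for monotone mappings seen through an unknown rotation of angle at most $\eta$. On the whole class, the limiting exponent is within a factor $\sqrt2$ of optimal.

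**MSC:** 65H10, 90C56, 90C60, 47J25
**Keywords:** Derivative-Free Method; Inertial Step; Spectral Parameter; Nonmonotone Equations; Lower Bounds

## 1. Introduction

Given a mapping $H:\mathbb R^n\to\mathbb R^n$ and a closed convex set $C$, we consider the system
$$H(x)=0,\qquad x\in C. \tag{1.1}$$
For $x\ne x'$ write $s=x-x'$ and $y=H(x)-H(x')$. The mapping is monotone when the angle between $s$ and $y$ never exceeds $\pi/2$.

Large systems call for methods that use only values of $H$ and store few vectors. Many such methods combine the hyperplane projection of Solodov and Svaiter [2] with the spectral parameters of Barzilai and Borwein [3],
$$\frac{\|s\|^2}{\langle s,y\rangle},\qquad \frac{\langle s,y\rangle}{\|y\|^2}. \tag{1.2}$$
Aji et al. [1] asked what Polyak's inertial step [4] contributes to these methods. They computed regularized forms of (1.2) at inertial points, proved convergence for monotone Lipschitz mappings, and reported numerical gains. Their application is a two-link manipulator, whose kinematic mapping is not monotone. There they switch the inertia off and use gradients of a least-squares function.

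This suggests asking what inertia contributes once monotonicity fails. We study the multi-step inertial iteration (see, for example, [5])
$$
\begin{aligned}
w_k&=x_k+\sum_{i=1}^M\alpha_i(x_{k+1-i}-x_{k-i}),\\
x_{k+1}&=x_k+\sum_{i=1}^M\alpha_i'(x_{k+1-i}-x_{k-i})-\lambda H(w_k),
\end{aligned}\tag{1.3}
$$
with real coefficients of either sign.

Gidel et al. [6] used one negative inertial term to stabilize games. Global convergence results followed for strongly monotone problems [7] and convex-concave problems [8]. For nonmonotone $L$-Lipschitz mappings, Alacaoglu et al. [9] treat the condition $\langle s,y\rangle\ge-\varrho\|y\|^2$ in the range $\varrho L<1$. Quan et al. [10] study angle-bounded nonmonotone operators from circuit theory by means of scaled relative graphs [11]. Multi-step methods adapted to a region of eigenvalues are classical [12], but the resulting guarantees for nonlinear mappings are local [13]. We know of no published determination of the least $M$ that gives global convergence on classes of the kind considered here.

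Our approach rests on the following points:

- A class of mappings is described by the values that (1.2) may take, encoded as a set $\Omega\subset\mathbb C$.
- Each stored vector lets a method cross one disk in the complement of $\Omega$, and the characteristic polynomial shows that it cannot cross more.

The contributions are as follows. Throughout, $H$ is bi-Lipschitz and may be evaluated on all of $\mathbb R^n$.

- We find the least $M$ for which (1.3) converges globally on the class, for every compact $\Omega$ not containing $0$ (Theorem 3.2). For secant angles up to $\pi/2+\eta$ this gives the formula in the abstract. The condition of [9] covers this class only when $\kappa\sin\eta<1$.
- For this class, we show that time-independent, continuous, scale-invariant rules based on inner products cannot replace even one inertial term (Theorem 3.3).
- With $O(\log\kappa)$ terms, we approach the optimal dimension-free complexity exponent $\pi/(\pi-2\eta)$ for rotated monotone mappings. On the whole class we lose at most a factor $\sqrt2$ in the limiting exponent (Theorems 2.9 and 3.5).

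Section 2 presents the algorithms and their convergence. Section 3 compares them with other methods through lower bounds. Section 4 treats motion control.

## 2. The algorithms and their convergence

**Definition 2.1.** The *secant quotients* of a pair $(s,y)$ are the numbers $z\in\mathbb C$ with
$$\operatorname{Re}z=\langle s,y\rangle/\|s\|^2,\qquad |z|=\|y\|/\|s\|.$$
Let $\Omega\subset\mathbb C\setminus\{0\}$ be nonempty, compact and symmetric about the real axis. The class $\mathcal H(\Omega)$ consists of all mappings, in all dimensions, whose secant quotients lie in $\Omega$.

The secant quotients form the scaled relative graph of [11], and the parameters (1.2) equal $1/\operatorname{Re}z$ and $\operatorname{Re}(1/z)$. For real $a,b$,
$$\langle y+as,y+bs\rangle=\|s\|^2\operatorname{Re}\,(z+a)(\bar z+b). \tag{2.1}$$
A bi-Lipschitz self-mapping of $\mathbb R^n$ is onto, by invariance of domain. Hence every $H\in\mathcal H(\Omega)$ has a unique zero $x^*$. The class contains the *planar mappings* $x\mapsto zx$, $z\in\Omega$, on $\mathbb C=\mathbb R^2$.

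Our main example is
$$\Omega_\eta=\{z:\ \mu\le|z|\le L,\ |\arg z|\le\pi/2+\eta\},\qquad 0<\eta<\pi/2,\quad \kappa=L/\mu .$$
It corresponds to $\mu\|s\|\le\|y\|\le L\|s\|$ and $\langle s,y\rangle\ge-\sin\eta\,\|s\|\|y\|$.

**Definition 2.2.** A *chain of length $M$* for $\Omega$ is a sequence $0=t_0<t_1<\dots<t_M$ such that, for all $z\in\Omega$,
$$\operatorname{Re}\,(z+t_j)(\bar z+t_{j+1})>0\quad(0\le j<M),\qquad \operatorname{Re}z+t_M>0. \tag{2.2}$$

Thus $\Omega$ misses the closed disks with diameters $[-t_{j+1},-t_j]$ and the half-plane $\operatorname{Re}z\le-t_M$. The first inequality passes to subintervals of $[t_j,t_{j+1}]$, since they give smaller disks. A chain can always be lengthened by appending a larger number.

**Definition 2.3.** A *stationary method* with $m$ vectors and $\ell$ evaluations updates $\xi\in(\mathbb R^n)^m$ by
$$w=E\xi+SH(w),\qquad \xi^+=P\xi+BH(w). \tag{2.3}$$
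Here $w\in(\mathbb R^n)^\ell$, and $H$ acts on each block. The real matrices $P,B,E,S$ act blockwise, $S$ is strictly lower triangular, $P\mathbf 1=\mathbf 1$ and $E\mathbf 1=\mathbf 1$. The method *converges for $H$* if all stored vectors tend to $x^*$ from every initial state.

Iteration (1.3) has $m=M+1$ and $\ell=1$. So do both algorithms below. We use the following suppositions.

($Q_1$) $H\in\mathcal H(\Omega)$ and $x^*\in C$.

($Q_2$) $\Omega=\Omega_\eta$. For a given $\gamma\in[0,\eta]$ there is an orthogonal matrix $Q$, whose eigenvalues have arguments in $[-\gamma,\gamma]$, such that all pairs satisfy
$$\langle y,Qs\rangle\ge-\sin(\eta-\gamma)\|s\|\|y\|.$$

The matrix $Q$ is not known to the algorithms. With $\gamma=0$, ($Q_2$) describes all of $\mathcal H(\Omega_\eta)$. With $\gamma=\eta$ it says that $Q^TH$ is monotone, and we then call $H$ *rotated monotone*.

---

**Algorithm 1: Minimal inertia**

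**Input:** a chain $t_0,\dots,t_M$, a number $h>0$, and vectors $v_0^1,\dots,v_0^{M+1}$. Put $h_j=h^{2(M-j)+1}$.

**Step 1:** Set $x_k=v_k^{M+1}$, evaluate $H(x_k)$ and report $P_C(x_k)$.

**Step 2:** For $j=0,\dots,M$ set
$$v_{k+1}^{j+1}=v_k^{j+1}-h_j\big(H(x_k)+t_j(x_k-v_k^j)\big).$$
No vector $v^0$ is needed, because $t_0=0$. Return to Step 1.

---

**Algorithm 2: Power-law inertia**

**Input:** vectors $v_0^0,\dots,v_0^M$, and $\beta\in(0,1)$ such that, with $\phi=\pi\beta/2$,
$$\varsigma:=\tfrac1{10}\big(\cos\phi\cos(\phi+\gamma)-\sin(\eta-\gamma)\big)>0. \tag{2.4}$$

**Step 0:** Put $\lambda=\varsigma/L$, $a=1-(\varsigma^2/(2\kappa))^{1/\beta}$ and $\rho=\sqrt a$. Let $u_i=1-(1+\varsigma/2)^{-i}$ for $0\le i\le M$, where $M$ is the first index with $1-u_M\le\varsigma(1-\rho)/2$. Put $u_{M+1}=1$. Let $\omega_i$ be the mass of $[u_i,u_{i+1})$ under the Beta$(1-\beta,\beta)$ distribution. Choose weights $\pi_i$ with sum $1$, proportional to $\omega_i(1-u_i)/(1-au_i)$.

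**Step 1:** Set $x_k=\sum_i\pi_iv_k^i$ and $p_k=x_k-\lambda H(x_k)$. Report $P_C(x_k)$.

**Step 2:** Set $v_{k+1}^i=au_iv_k^i+(1-au_i)p_k$ for all $i$. Return to Step 1.

---

**Remark 2.4.** Under ($Q_1$), $\|H(P_C(x_k))\|\le L\|x_k-x^*\|$, where $L=\max_\Omega|z|$. So it suffices to estimate $x_k-x^*$.

Algorithm 1 combines classical continuation in $H+tI$ with separation of time scales [14]. Algorithm 2 compresses a discrete fractional derivative [15] into a sum of exponentials. It is motivated by Matignon's stability theorem for linear fractional systems [16]. Its analysis uses multipliers of Zames–Falb type [17] and the homotopy argument of Megretski and Rantzer [18].

**Lemma 2.5.** *The set $-\Omega_\eta$ has no chain. The set $\Omega_\eta$ has a chain of length $M$ if and only if*
$$M\ge1\quad\text{and}\quad\kappa\sin^2\eta<\cot^{2M-2}(\eta/2). \tag{2.5}$$

*Proof.* The disks and the half-plane of a chain cover the negative real axis, which $-\Omega_\eta$ meets. This proves the first claim.

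Put $c=\sin\eta$ and $q=\cot^2(\eta/2)$, so that $c(1+q)=2\sqrt q$. For $\Omega_\eta$, condition (2.2) says that $t_M>cL$ and that consecutive terms $a<b$ satisfy
$$r^2-c(a+b)r+ab>0\qquad(\mu\le r\le L). \tag{2.6}$$
In particular $M\ge1$. For $a=0$, (2.6) means $b<\mu/c$. For $0<a<b<qa$ it holds, because the discriminant is negative. For $b=qa$ its left side is $(r-\sqrt{ab})^2$.

Put $T_j=q^{j-1}\mu/c$. The inequality in (2.5) says that $T_M>cL$. If it holds, we obtain a chain by taking $t_1$ slightly below $T_1$ and all ratios $t_{j+1}/t_j$ slightly below $q$.

Conversely, suppose that a chain exists and $T_M\le cL$. Then $t_1<T_1$ and $t_M>T_M$. Hence $t_j<T_j<T_{j+1}\le t_{j+1}$ for some $j$, so the pair $T_j,T_{j+1}$ satisfies (2.6). This fails at $r=\sqrt{T_jT_{j+1}}\in[\mu,L]$. ∎

**Theorem 2.6.** *Fix a chain for $\Omega$. For every sufficiently small $h$, Algorithm 1 converges R-linearly from every initial state, for all $H$ satisfying ($Q_1$). The admissible range of $h$ depends only on $\Omega$ and the chain, and the rate depends only on these and $h$.*

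*Proof.* Below, $c,K>0$ depend only on $\Omega$ and the chain. Put $W_j=H+t_jI$ for $j\le M$ and $W_{M+1}=I$. By (2.1), (2.2) and compactness,
$$\langle W_j(x)-W_j(x'),\,W_{j+1}(x)-W_{j+1}(x')\rangle\ge c\|x-x'\|^2 .$$
So every $W_j$ is a bi-Lipschitz bijection, and $F_j=W_j\circ W_{j+1}^{-1}$ is Lipschitz and strongly monotone.

We omit the index $k$ and mark updated quantities by $+$. Let $\tau_j=t_j$ for $1\le j\le M$ and $\tau_{M+1}=1$. Put $y_0=0$ and $y_j=\tau_jv^j$. Step 2 becomes
$$y_{j+1}^+=y_{j+1}-\tau_{j+1}h_j\big(W_j(x)-y_j\big).$$
Define $q_j=W_j^{-1}(y_j)$, so that $q_0=x^*$ and $q_{M+1}=x$. The errors
$$e_j=\|y_{j+1}-W_{j+1}(q_j)\|,\qquad 0\le j\le M,$$
are comparable to $\|q_{j+1}-q_j\|$. We have
$$W_j(x)-y_j=\big[F_j(y_{j+1})-F_j(W_{j+1}(q_j))\big]+\big[W_j(x)-W_j(q_{j+1})\big],$$
and the last bracket has norm at most $K\sum_{i>j}e_i$.

For small $h$, the mapping $I-\tau_{j+1}h_jF_j$ is a contraction with factor $1-ch_j$. Also $q_0^+=q_0$, and $\|q_j^+-q_j\|\le Kh_{j-1}\sum_{i\ge j-1}e_i$ for $j\ge1$. Therefore
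$$e_j^+\le(1-ch_j)e_j+Kh_j\sum_{i>j}e_i+Kh_{j-1}\sum_{i\ge j-1}e_i, \tag{2.7}$$
where the last term is absent for $j=0$.

Let $V=\max_jh^{-j}e_j$ and $h\le\min\{1/2,c/(8K)\}$. Since $h_{j-1}=h^2h_j$, (2.7) gives
$$h^{-j}e_j^+\le\big(1-(c-4Kh)h_j\big)V\le(1-ch_0/2)V. \tag{2.8}$$
Thus $V\to0$ geometrically. Hence $q_j\to x^*$, $y_j\to W_j(x^*)=\tau_jx^*$ and $v^j\to x^*$ at the same rate. ∎

This proof makes no attempt to optimize the rate. We now turn to Algorithm 2, which is designed for speed. Define
$$R(\zeta)=\sum_{i=0}^M\omega_i\frac{1-\zeta}{1-u_i\zeta}=1-\sum_{j\ge1}b_j\zeta^j,\qquad b_j=\sum_{i=0}^M\omega_i(1-u_i)u_i^{j-1}.$$

**Lemma 2.7.** *If $|\zeta|\le\rho$, then $|R(\zeta)-(1-\zeta)^\beta|\le\varsigma|1-\zeta|^\beta$.*

*Proof.* Let $u$ have the Beta$(1-\beta,\beta)$ distribution. Its moments are $(1-\beta)_j/j!$, so the binomial series gives
$$\mathbb E\,\frac{1-\zeta}{1-u\zeta}=(1-\zeta)^\beta .$$
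The reciprocal of the integrand is $u+(1-u)/(1-\zeta)$, which stays in one closed quadrant. Hence the expected modulus of the integrand is at most $\sqrt2\,|1-\zeta|^\beta$.

For $u\in[u_i,u_{i+1})$, Step 0 gives $u-u_i\le\frac\varsigma2|1-u_i\zeta|$. Replacing $u$ by $u_i$ therefore changes the integrand by at most $\varsigma/2$ times its modulus. ∎

Extend sequences by zero to $k<0$, and put
$$\|p\|_\rho^2=\sum_k\rho^{-2k}\|p_k\|^2,\qquad \hat p(\zeta)=\sum_k\rho^{-k}p_k\zeta^k,\qquad \Lambda(\zeta)=|1-\rho\zeta|.$$
Integrals without limits are over $|\zeta|=1$, with normalized measure. We use the inner product $[U,V]=\int\Lambda^{1-\beta}\operatorname{Re}\langle U,V\rangle$ and its norm $\|\cdot\|_*$.

**Lemma 2.8.** *Suppose that $\|p\|_\rho$ and $\|g\|_\rho$ are finite, that $c\ge0$, and that for all integers $i,k$,*
$$\langle g_k-g_i,Q(p_k-p_i)\rangle\ge-c\|g_k-g_i\|\|p_k-p_i\|.$$
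*Then $X=\Lambda^\beta\hat p$ satisfies*
$$[\hat g,QX]\ge-\frac c{\cos\phi}\|\hat g\|_*\|X\|_* .$$

*Proof.* For $\vartheta>0$ put
$$\Phi_\vartheta=\operatorname{Re}\langle\hat g,Q\hat p\rangle+\tfrac c2\big(\vartheta\|\hat p\|^2+\vartheta^{-1}\|\hat g\|^2\big).$$
Take $i=k-j$ in the hypothesis and apply the arithmetic-geometric mean inequality. Multiply by $\rho^{-2k}$ and sum over $k$. Parseval's identity gives
$$\int|1-\rho^{-j}\zeta^j|^2\,\Phi_\vartheta\ge0\qquad(j\ge1).$$
With $J(u)=u+1/u$, this weight equals $\rho^{-j}(J(\rho^j)-J(\zeta^j))$.

For $t>0$ choose $u\in(0,\rho)$ with $t=\rho(J(u)-J(\rho))$. Then $\Lambda^2+t=\rho(J(u)-J(\zeta))$. For $u<|w|<1/u$ we have the expansion
$$\frac1{J(u)-J(w)}=\frac u{1-u^2}\Big(1+\sum_{j\ge1}u^jJ(w^j)\Big).$$
Subtracting its values at $w=\rho$ and $w=\zeta$ gives
$$\frac{\Lambda^2}{\Lambda^2+t}=\frac{tu}{\rho(1-u^2)}\sum_{j\ge1}u^j\big(J(\rho^j)-J(\zeta^j)\big).$$
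This is a uniformly convergent positive combination of the preceding weights. Hence
$$\int\frac{\Lambda^2}{\Lambda^2+t}\,\Phi_\vartheta\ge0\qquad\text{for all }t,\vartheta>0.$$

Now choose $\vartheta=\vartheta_0t^{\beta/2}$ and integrate against $t^{-1/2}dt/\pi$. Use
$$\frac1\pi\int_0^\infty\frac{\Lambda^2}{\Lambda^2+t}\,t^{\alpha/2-1}\,dt=\frac{\Lambda^\alpha}{\sin(\pi\alpha/2)}$$
with $\alpha=1$ and $\alpha=1\pm\beta$. All integrals converge absolutely, and we obtain
$$[\hat g,QX]+\frac c{2\cos\phi}\big(\vartheta_0\|X\|_*^2+\vartheta_0^{-1}\|\hat g\|_*^2\big)\ge0 .$$
Taking the infimum over $\vartheta_0>0$ completes the proof. ∎

**Theorem 2.9.** *Let ($Q_1$), ($Q_2$) and (2.4) hold, and put $D=\max_i\|v_0^i-x^*\|$. Then Algorithm 2 satisfies*
$$\|x_k-x^*\|\le\frac{2D\rho^k}{\varsigma(1-\rho)^{3/2}}. \tag{2.9}$$
*It has $M=O(\log2\kappa)$ and reaches residual $\varepsilon$ in $O\big(\kappa^{1/\beta}\log(2+\kappa LD/\varepsilon)\big)$ evaluations. The constants depend only on $\beta,\gamma,\eta$.*

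*For rotated monotone mappings, $1/\beta$ may be any number above $p_-$. For all of $\mathcal H(\Omega_\eta)$, it may be any number above $p_+$. Here*
$$p_-=\frac\pi{\pi-2\eta},\qquad p_+=\frac\pi{2\arccos\sqrt{\sin\eta}}\le\sqrt2\,p_- .$$

*Proof.* Translate so that $x^*=0$.

*(i) Change of variables.* Put $\nu=R(a)$. Lemma 2.7 gives $0<\nu\le\varsigma^2/\kappa=\varsigma\lambda\mu$. Since $I-\lambda H$ is a bijection, we may define $G$ by
$$G(x-\lambda H(x))=\lambda H(x)-\nu x .$$
Then $G(0)=0$. Its Lipschitz constant is at most $(\varsigma+\varsigma^2)/(1-\varsigma)\le1/2$.

The increments $\Delta p=s-\lambda y$ and $\Delta G=\lambda y-\nu s$ make angles at most $\arcsin\varsigma$ with $s$ and $y$, respectively. By ($Q_2$),
$$\langle\Delta G,Q\Delta p\rangle\ge-c\|\Delta G\|\|\Delta p\|,\qquad c=\sin(\eta-\gamma)+3\varsigma .$$
By (2.4), $\chi:=c/\cos\phi\le\cos(\phi+\gamma)-7\varsigma$.

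The normalized weights are $\pi_i=a\omega_i(1-u_i)/((1-\nu)(1-au_i))$, and $(1-\nu)x_k=p_k+G(p_k)$. Unrolling Step 2 therefore gives
$$p_k-\sum_{j=1}^ka^jb_jp_{k-j}+\tau G(p_k)=f_k\qquad(k\ge0), \tag{2.10}$$
with $\tau=1$ and $\|f_k\|\le a^kD$. For any $\tau\in[0,1]$ and any $f$, (2.10) determines $p_0,p_1,\dots$ successively, because $\tau G$ is a contraction.

*(ii) A priori estimate.* Suppose that (2.10) holds with $\|p\|_\rho$ and $\|f\|_\rho$ finite. Put $g_k=\tau G(p_k)$ and $X=\Lambda^\beta\hat p$. Then
$$bX+\hat g=\hat f,\qquad b=R(\rho\zeta)/\Lambda^\beta .$$
By Lemma 2.7, $b$ is within $\varsigma$ of a number of modulus $1$ with argument in $[-\phi,\phi]$. Diagonalizing $Q$ gives
$$[bX,QX]\ge(\cos(\phi+\gamma)-\varsigma)\|X\|_*^2 .$$
Together with Lemma 2.8, this yields
$$\|\hat f\|_*\|X\|_*\ge(\cos(\phi+\gamma)-\varsigma)\|X\|_*^2-\chi\|X\|_*\big(\|\hat f\|_*+(1+\varsigma)\|X\|_*\big).$$
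Hence $5\varsigma\|X\|_*\le2\|\hat f\|_*$. Since $1-\rho\le\Lambda\le2$,
$$\|p\|_\rho\le K\|f\|_\rho,\qquad K=\frac1{\varsigma(1-\rho)}. \tag{2.11}$$

*(iii) Finiteness.* Call $\tau$ good if $\|f\|_\rho<\infty$ always implies $\|p\|_\rho<\infty$. The value $0$ is good, because $R$ has no zero in $|\zeta|\le\rho$.

Let $\tau_0$ be good, let $|\tau-\tau_0|\le1/K$, and let $p$ solve (2.10) for $\tau$. Write $p^{[T]}$ for its truncation to $k\le T$. Up to time $T$, $p$ agrees with the solution for $\tau_0$ with right side $f-(\tau-\tau_0)G(p^{[T]})$. By (2.11),
$$\|p^{[T]}\|_\rho\le K\|f\|_\rho+\tfrac12\|p^{[T]}\|_\rho .$$
This bounds $\|p^{[T]}\|_\rho$ independently of $T$, so $\tau$ is good. After finitely many such steps, $1$ is good.

*(iv) Conclusion.* We have $\|f\|_\rho\le D/\sqrt{1-\rho}$ and $\|x_k\|\le2\|p_k\|$, so (2.11) gives (2.9). The bounds on $M$ and on the number of evaluations follow from $1-\rho\ge(1-a)/2$.

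Condition (2.4) means $1/\beta>p_-$ when $\gamma=\eta$, and $1/\beta>p_+$ when $\gamma=0$. Finally, $-\log\cos\delta$ is a power series in $\delta^2$ with positive coefficients and no constant term. Thus $\cos\delta\le\cos^2(\delta/\sqrt2)$ for $\delta=\pi/2-\eta$, which gives $p_+\le\sqrt2\,p_-$. ∎

## 3. Comparison with other methods

On the planar mapping $x\mapsto zx$, method (2.3) multiplies $\xi\in\mathbb C^m$ by
$$T(z)=P+zB(I-zS)^{-1}E.$$
It converges exactly when the spectral radius of $T(z)$ is below $1$.

**Lemma 3.1.** *Suppose that a stationary method converges for all planar mappings with $z\in\Omega$. Then there are real polynomials $c_0,\dots,c_m$ of degree at most $\ell$ such that*
$$c_0(0)=0,\qquad\sum_jc_j\equiv2^m,\qquad \operatorname{Re}\,c_j(z)\overline{c_{j+1}(z)}>0\quad(z\in\Omega,\ j<m). \tag{3.1}$$

*Proof.* The characteristic polynomial
$$\det(\zeta I-T(z))=\det\begin{pmatrix}\zeta I-P&-zB\\-E&I-zS\end{pmatrix}$$
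has degree at most $\ell$ in $z$. Let $\zeta_1,\dots,\zeta_m$ be its roots, and define
$$\sum_{j=0}^mc_j(z)\sigma^j=(1-\sigma)^m\det\Big(\frac{1+\sigma}{1-\sigma}I-T(z)\Big)=\prod_{i=1}^m\big(1-\zeta_i+\sigma(1+\zeta_i)\big).$$
Setting $\sigma=1$ gives the sum in (3.1), and $c_0(0)=\det(I-P)=0$.

For $z\in\Omega$ all $|\zeta_i|<1$. The polynomial in $\sigma$ then has degree $m$, and all its roots lie in the open left half-plane. By the Gauss–Lucas theorem, so do the roots $\sigma_i$ of its $j$-th derivative, for $j<m$. The logarithmic derivative of that derivative at $0$ is
$$(j+1)\frac{c_{j+1}(z)}{c_j(z)}=-\sum_i\frac1{\sigma_i},$$
which has positive real part. ∎

**Theorem 3.2.** *Let $\Omega$ be as in Definition 2.1 and let $M\ge0$. The following are equivalent.*

1. *For some constant coefficients, (1.3) converges for every $H\in\mathcal H(\Omega)$ from all starting points.*
2. *Some stationary method with $M+1$ vectors and one evaluation converges for all planar mappings with $z\in\Omega$.*
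3. *The set $\Omega$ or the set $-\Omega$ has a chain of length $M$.*

*For $\Omega=\Omega_\eta$, these statements are equivalent to (2.5).*

*Proof.* Clearly (1) implies (2).

Assume (2), and write $c_j(z)=F_j+G_jz$. By (3.1), $F_0=0$, $G_0\ne0$ and $\sum_jG_j=0$. After a common change of sign, assume $G_0>0$. Let $l\le M+1$ be the first index with $G_l\le0$.

Some convex combination of $c_{l-1}$ and $c_l$ is a constant $F$. By (3.1), $F\operatorname{Re}c_{l-1}>0$ on $\Omega$. If $F<0$, replace $\Omega$ by $-\Omega$ and each $c_j(z)$ by $-c_j(-z)$. So we may assume $F>0$.

Put $\tau_j=F_j/G_j$ for $j<l$. Then $\tau_0=0$, and on $\Omega$,
$$\operatorname{Re}\,(z+\tau_j)(\bar z+\tau_{j+1})>0\quad(j<l-1),\qquad\operatorname{Re}z+\tau_{l-1}>0 .$$
Let $t_j=\max_{i\le j}\tau_i$. Whenever $t_j<t_{j+1}$, we have $[t_j,t_{j+1}]\subset[\tau_j,\tau_{j+1}]$. Deleting repetitions therefore gives a chain of length at most $l-1\le M$. Lengthening it proves (3).

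Assume (3). Theorem 2.6, applied to $H$ or to $-H$, gives a stationary method with $M+1$ vectors and one evaluation that converges on $\mathcal H(\Omega)$. It remains to put it in the form (1.3).

Let $\mathcal V=\operatorname{span}\{B,PB,P^2B,\dots\}$. The method leaves $\mathcal V\otimes\mathbb R^n$ invariant. Starting from $\xi=0$ on a mapping with $x^*\ne0$ shows that $\mathbf 1\in\mathcal V$. On $\mathcal V$ the pair $(P,B)$ is controllable. Hence, in a suitable basis, $P$ is a companion matrix that shifts the stored vectors, and $B$ enters only the first coordinate.

A fixed vector of such a matrix has equal coordinates, so we may scale the basis to keep $\mathbf 1$ represented by $\mathbf 1$. The coefficients of the new vector then sum to $1$, and so do those of the evaluation point. This is (1.3) with $\dim\mathcal V-1\le M$ inertial terms. Set the remaining coefficients to zero.

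The last assertion is Lemma 2.5. ∎

For instance, strongly monotone classes need $M=0$. The bi-Lipschitz mappings satisfying the condition of [9] with $\varrho L<1$ have the chain $0,L$, so one inertial term is enough. For secant angles up to $120^\circ$ and $\kappa=10^6$, six terms suffice and five do not. For fixed $M\ge1$ and $\kappa\to\infty$, the critical excess angle is
$$\eta\sim2^{1-1/M}\kappa^{-1/(2M)} .$$

In [1], the inertial points are used only to compute a scalar. We next ask whether such scalars can replace stored vectors.

An *adaptive method* chooses the matrices in (2.3) at each iteration. We require that, on linear mappings $H(x)=Ax$, the choice is a fixed continuous function $\Psi$ of the normalized Gram matrix
$$\mathsf G=\Big(\langle A^i\xi^j,A^{i'}\xi^{j'}\rangle\Big/\sum_{l}\|\xi^l\|^2\Big)_{0\le i,i'\le d,\ 1\le j,j'\le m}.$$
The integer $d$ is arbitrary, so auxiliary evaluations made only to compute coefficients are free. This covers spectral, conjugate gradient and limited-memory quasi-Newton coefficients, provided that their denominators are safeguarded in a continuous, scale-invariant way.

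**Theorem 3.3.** *Suppose that an adaptive method with $m$ vectors and $\ell$ evaluations converges, from every initial state, for all linear mappings in $\mathcal H(\Omega_\eta)$. If $\ell=1$, then (2.5) holds with $M=m-1$. For every $\ell$,*
$$\log\kappa\le2(m+1)\ell\,\log\frac1{\sin(\eta/(2\ell))}. \tag{3.2}$$

*Proof.* We first show that some value of $\Psi$, kept constant, converges for all planar mappings.

For $z\in\Omega_\eta$ and a unit vector $v\in\mathbb C^m$, let $\mathsf g(z,v)$ be the Gram matrix of the state $v$ for the planar mapping $z$. Let $\mathcal G$ be the convex hull of these matrices, which is compact. By the Cauchy–Schwarz inequality, $\mathcal H(\Omega_\eta)$ is closed under orthogonal direct sums. Therefore each convex combination $\sum_r\theta_r\mathsf g(z_r,v_r)$ is realized within the class, by
$$A=\bigoplus_rz_r,\qquad \xi=\bigoplus_r\sqrt{\theta_r}\,v_r. \tag{3.3}$$

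For $\mathsf G\in\mathcal G$, form $T(z)$ with the coefficients $\Psi(\mathsf G)$. Let $\varrho(\mathsf G)$ be its largest spectral radius over $\Omega_\eta$. This function is continuous. Let $\Gamma(\mathsf G)$ be the convex hull of all $\mathsf g(z,v)$ for which $v$ is an eigenvector of $T(z)$ with eigenvalue of modulus $\varrho(\mathsf G)$.

The mapping $\Gamma$ has nonempty compact convex values. Its graph is closed, by continuity, compactness and Carathéodory's theorem. Kakutani's fixed point theorem therefore gives $\mathsf G\in\Gamma(\mathsf G)$.

Realize this $\mathsf G$ by (3.3), using those eigenvectors. One iteration multiplies each block by a complex number of modulus $\varrho(\mathsf G)$. The normalized Gram matrix is unchanged, so the method keeps the coefficients $\Psi(\mathsf G)$ as long as the state is nonzero. Convergence forces $\varrho(\mathsf G)<1$, as claimed. For $\ell=1$, Theorem 3.2 now gives (2.5).

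For general $\ell$, take the polynomials of Lemma 3.1 and put $K=1/\sin(\eta/(2\ell))$. Together they have at most $(m+1)\ell$ roots. If (3.2) fails, there is $t\in[\mu,L]$ such that no root has modulus in $(t/K,tK)$.

By (3.1), all $c_j(t)$ are positive. Let $\nu_j$ count the roots of $c_j$ of modulus below $t$, and factor
$$c_j(z)=\text{const}\cdot z^{\nu_j}\prod_{|r|<t}(1-r/z)\prod_{|r|>t}(1-z/r).$$
On $|z|=t$, each factor in the products has argument at most $\eta/(2\ell)$ in absolute value. So the continuous argument of $c_j(te^{i\varphi})$ differs from $\nu_j\varphi$ by at most $\eta/2$.

By (3.1), consecutive arguments differ by less than $\pi/2$ for $0\le\varphi\le\pi/2+\eta$. At the right endpoint this gives $|\nu_{j+1}-\nu_j|<1$. Thus all $\nu_j$ equal $\nu_0$, and $\nu_0\ge1$ because $c_0(0)=0$. At $\varphi=\pi/(2\nu_0)$ every $c_j$ has positive imaginary part. This contradicts $\sum_jc_j=2^m$. ∎

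**Remark 3.4.** Every $z\in\Omega_\eta$ equals $e^{i\vartheta}z'$ with $|\vartheta|\le\eta$ and $\operatorname{Re}z'\ge0$. So the mappings (3.3) are rotated monotone, and threshold (2.5) is also exact for that subclass.

Theorem 3.3 does not cover backtracking, restarts, coefficients depending on $k$, or convergence only from specially prepared initial states. In particular, it does not apply verbatim to the algorithms of [1].

Our last comparison places no restriction on the method. It follows the polynomial approach of [12, 19], with a randomization argument in the spirit of [20].

**Theorem 3.5.** *Let $\kappa\ge2$ and $N\ge0$. There is a dimension $n$ with the following property. For every randomized method using $N$ evaluations, there is an affine rotated monotone $H\in\mathcal H(\Omega_\eta)$ on $\mathbb R^n$ such that the output $x$ satisfies*
$$\|H(x)\|\ge\tfrac12\exp\big(-10(N+1)(2/\kappa)^{p_-}\big)\|H(0)\|>0$$
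*with probability at least $2/3$.*

*Proof.* Scale so that $L=1$, and write $p=p_->1$.

*(i) Polynomials.* Let $f$ have degree at most $N+1$, with $|f|\le1$ on $\Omega_\eta$. Bernstein's growth inequality for the interval $[1/2,1]\subset\Omega_\eta$ gives $|f|\le(7+\sqrt{50})^{N+1}\le15^{N+1}$ on the unit disk. Hence
$$U=\frac{\log^+|f|}{(N+1)\log15}$$
is subharmonic, is at most $1$ on that disk, and vanishes on $\Omega_\eta$. Let $U_0$ be its maximum on $|z|\le2\mu$.

The function
$$\omega(w)=\frac2\pi\arctan\frac{2\operatorname{Re}w}{1-|w|^2}$$
is harmonic in the right half of the unit disk. It equals $1$ on the arc and $0$ on the diameter, and it is at most $4|w|/\pi$. In the region $\mu<|z|<1$, $|\arg(-z)|<\pi/2-\eta$, the maximum principle gives
$$U(z)\le\omega\big((-z)^p\big)+U_0\,\omega\big((-\mu/z)^p\big).$$
Taking $|z|=2\mu$ yields $U_0\le\frac4\pi(2\mu)^p+\frac2\pi U_0$. Since $4\log15/(\pi-2)<10$, we obtain $|f(0)|\le1/\epsilon$, where
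$$\epsilon=\exp\big(-10(N+1)(2/\kappa)^p\big).$$

Let $\mathcal F$ be the set of real polynomials of degree at most $N+1$ with $f(0)=1$. We have shown that $\max_{\Omega_\eta}|f|\ge\epsilon$ on $\mathcal F$. By the minimax theorem, a single probability measure on $\Omega_\eta$ satisfies $\int|f|^2\ge\epsilon^2$ for all $f\in\mathcal F$. By Carathéodory's theorem it may be taken to have finite support. This gives a direct sum $A_0$ of planar mappings on some $\mathbb R^d$, and a unit vector $b_0$, such that
$$\|f(A_0)b_0\|\ge\epsilon\qquad(f\in\mathcal F).$$

*(ii) Arbitrary methods.* Put $r=4d(N+1)$, $\mathbb R^n=\mathbb R^d\otimes\mathbb R^r$, $A=A_0\otimes I$ and $b=b_0\otimes e_1$. Let
$$H(x)=O(AO^Tx-b),$$
where $O$ is a Haar-distributed orthogonal matrix. By Remark 3.4, $H$ is rotated monotone.

We reveal $O$ gradually on a subspace $\mathcal V$, starting with $\mathcal V=\operatorname{span}b$. Conditionally on what has been revealed, $O$ is uniform among the orthogonal matrices with that restriction. When the method names a point $x$, the component of $O^Tx$ in $\mathcal V^\perp$ therefore has a uniformly distributed direction. We generate this direction by projecting a fresh Gaussian vector on $\mathcal V^\perp$, and add it to $\mathcal V$. If $x$ is a query, we also add $AO^Tx$ and reveal its image under $O$.

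Regard the $N+1$ Gaussian vectors as $d\times r$ matrices, and let $W\subset\mathbb R^r$ be the span of their rows. The space $\mathbb R^d\otimes W$ is $A$-invariant. By induction, the output satisfies
$$O^Tx\in\operatorname{span}\{b,Ab,\dots,A^Nb\}+\mathbb R^d\otimes W .$$
So $O^TH(x)\in-f(A_0)b_0\otimes e_1+\mathbb R^d\otimes W$ for some $f\in\mathcal F$. It follows that $\|H(x)\|\ge\epsilon\operatorname{dist}(e_1,W)$.

Since $\mathbb E\|P_We_1\|^2=1/4$, Markov's inequality gives $\operatorname{dist}(e_1,W)\ge1/2$ with probability at least $2/3$. By averaging, the same probability bound for $\|H(x)\|\ge\epsilon/2$ holds for some fixed $O$. Finally, $\|H(0)\|=1$. ∎

Theorems 2.9 and 3.5 show that the infimum of attainable dimension-free exponents is exactly $p_-$ for rotated monotone mappings. For $\mathcal H(\Omega_\eta)$ it lies in $[p_-,\sqrt2\,p_-]$. By Theorem 3.2, for fixed $\beta,\gamma,\eta$, Algorithm 2 stores only a constant factor more vectors than a stationary one-evaluation method needs to converge at all.

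## 4. Application to motion control

In motion control the equation is $H(x)=r_k$, and the target $r_k$ changes at each sampling time.

---

**Algorithm 3: Tracking form of Algorithm 1**

Run Algorithm 1, replacing the update for $j=0$ by
$$v^1_{k+1}=v_k^1-h_0(H(x_k)-r_k).$$

---

**Corollary 4.1.** *Let $H\in\mathcal H(\Omega)$, with a chain and $h$ as in Theorem 2.6. Suppose that $H^{-1}(r_k)\in C$ and $\|r_{k+1}-r_k\|\le\sigma$ for all $k$. Then*
$$\limsup_{k\to\infty}\|H(P_C(x_k))-r_k\|\le K'\sigma,$$
*where $K'$ depends only on $\Omega$, the chain and $h$.*

*Proof.* In the proof of Theorem 2.6 take $y_0=r_k$. The point $q_0=H^{-1}(r_k)$ now moves by $O(\sigma)$ per step, which adds $K\sigma$ to (2.7) for $j=0$. By (2.8), $V^+\le(1-ch_0/2)V+K\sigma$. So $\limsup V\le2K\sigma/(ch_0)$. The claim follows from $\|P_C(x_k)-q_0\|\le\|x_k-q_0\|\le KV$. ∎

As an illustration, consider the manipulator of [1] with unit links,
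$$\psi(\theta)=\big(\cos\theta_1+\cos(\theta_1+\theta_2),\ \sin\theta_1+\sin(\theta_1+\theta_2)\big).$$
At the initial pose $(0,\pi/3)$ used there, the Jacobian is
$$A=\begin{pmatrix}-\sqrt3/2&-\sqrt3/2\\3/2&1/2\end{pmatrix}.$$
Its diagonal entries have opposite signs, so neither $\psi$ nor $-\psi$ is monotone near this pose.

Let $A_s$ be the symmetric part of $A$. The matrices $A^TA-A_s$ and $I-A_s$ have positive diagonals, and their determinants are about $0.53$ and $0.83$. Both are therefore positive definite, which says that $0,1$ is a chain for the secant quotients of $-A$.

Let $C$ be a sufficiently small closed ball about the pose, and put
$$H(\theta)=-\psi(P_C\theta)-A(\theta-P_C\theta).$$
Then $H=-\psi$ on $C$, and $H+A$ has a small Lipschitz constant. So $0,1$ remains a chain for $H$. By Corollary 4.1, two stored vectors and one value of $\psi$ per sample suffice to track a path in $\psi(C)$ with asymptotic error $O(\sigma)$. This statement about the arm is local, since $\psi$ has singular poses.

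## 5. Conclusion

For bi-Lipschitz classes defined by secant quotients, the least number of inertial terms in a stationary one-evaluation method equals the length of a shortest chain. Once secant angles may exceed $\pi/2$ by a fixed amount, this number grows logarithmically with the condition number. Time-independent, continuous, scale-invariant spectral parameters cannot reduce it. A constant factor more inertia approaches the optimal complexity exponent for rotated monotone mappings.

We have not determined the exact exponent for the whole class $\mathcal H(\Omega_\eta)$, nor the storage that nonstationary methods need on nonlinear mappings. All results are theoretical, and no numerical experiments are reported.
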